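# Sharp sampling threshold for noiseless completion of high rank tensors with discrete factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a symmetric tensor of order $p\ge2$, side $N$ and rank $M\to\infty$. Its factors have i.i.d. entries in a fixed finite set of integers, with entropy $h$ bits. It is measured without noise on about $n$ independently sampled entries, which form a vanishing fraction of the tensor. We prove that the posterior entropy of the factors is $(hNM-\frac n2\log_2M)_++o(NM)$. The threshold is therefore the counting bound $n=2hNM/\log_2M$, a vanishing number of measurements per unknown. This covers all ranks $1\ll M\ll N^{p-1}\log N$, including ranks above the generic rank. Below the threshold a typical entry cannot be guessed. Above it, if the sampled fraction is $o((\log M)^{-3p})$, an exponential-time estimator gives all but a vanishing fraction of the entries exactly. Under the same condition, for Ising factors with unit coefficients, the overlap with the truth jumps from $0$ to $1$.

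## 1 Introduction

Suppose that $N$ unknown vectors $\mathbf x_i=(x_{i1},\dots,x_{iM})$ are observed through
$$
y_e=\sum_{\mu=1}^M F_{e\mu}\prod_{i\in e}x_{i\mu},\qquad e\in E, \tag{1}
$$
where $E$ is a random family of $p$-element subsets of $[N]$, called $p$-plets, and the coefficients $F_{e\mu}$ are known. For $F\equiv1$ this is the completion problem for a sum of $M$ symmetric rank-one tensors.

Cavaliere, Nagasawa, Yokoi, Obuchi and Yoshino [1] analyzed noisy versions of (1) by the replica method and by message passing. In their *dense limit*, each vector takes part in $c=\alpha M$ measurements and $N$ exceeds every power of $M$. For Ising factors in the noiseless limit they found that the perfect recovery solution exists at every $\alpha>0$, so that their threshold $\alpha_s$ is zero. This leaves open how many measurements are actually needed. A Gaussian approximation of $y_e/\sqrt M$ cannot decide the question, because the answer depends on the last digits of the integer $y_e$.

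A lower bound is immediate. An entry takes about $\sqrt M$ values and so carries about $\frac12\log_2M$ bits, while the unknowns carry $hNM$ bits. We prove that this bound is attained. The transition is at
$$
n_*=\frac{2hNM}{\log_2M},\qquad\text{equivalently}\qquad \alpha_*=\frac{2ph}{\log_2M}. \tag{2}
$$
This holds for every order $p\ge2$ and every prior on a finite set of integers, with unit coefficients or with random signs. For the entropy we need only $M\to\infty$ and a vanishing sampled fraction. For completion we need that fraction to be polylogarithmically small. Both conditions allow $M\gg N$ when $p\ge3$.

The difficulty is to show that no measurement is wasted before (2) is reached. If all the other vectors were known, $\mathbf x_i$ would solve a linear coin-weighing problem, and it would be determined already at $n=n_*/p$. The linear theory therefore stops at $n_*/p$. Beyond that point the uncertainty is collective: each vector is essentially fixed by the others, although the system as a whole is not.

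We add the vectors one at a time. The main step shows that a new entry has full entropy as soon as one of its old vectors keeps even a small fraction of its own entropy. Information can then be wasted only if many vectors are frozen. In that case we show that almost all of them freeze, which the counting bound forbids. The analytic input is a Littlewood–Offord inequality for polynomial equations that may be far more numerous than the vectors they involve.

The results are information-theoretic. We give no efficient algorithm, and recovery allows a vanishing fraction of errors.

Section 2 states the results. Section 3 gives the anti-concentration estimates, and Section 4 carries out the cavity computation. Section 5 treats the Ising model, and Section 6 concludes. The appendices contain elementary formulas and a Fourier estimate.

## 2 Formulation and Related Work

### 2.1 Notations and assumptions

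Logarithms are in base 2. We fix $p\ge2$ and write
$$
d=p-1,\qquad L=\tfrac12\log M,\qquad x_{f\mu}=\prod_{i\in f}x_{i\mu}\quad(f\subset[N]).
$$
The vectors $\mathbf x_i$ are the *rows* of a matrix $X$, and $X_T$ denotes the rows in $T$. The following three objects are independent.

1. The entries of $X$ are i.i.d. with a fixed law $P$. Its support $\mathcal A\subset\mathbb Z$ is finite, and its entropy $h$ is positive.
2. The coefficients $F_{e\mu}$ are i.i.d. with a fixed law on finitely many nonzero integers. This includes $F\equiv1$ and random signs.
3. Each $p$-plet belongs to $E$ independently with probability $\rho$. The mean number of measurements is $n=\rho\binom Np$, and the mean connectivity is $c=pn/N$. (In [1] the connectivity is exactly fixed.)

All limits are taken along an arbitrary sequence with
$$
M\to\infty,\qquad \rho\to0,\qquad \frac{n}{n_*}=\frac{nL}{hNM}\to\theta\in(0,\infty). \tag{3}
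$$
Thus $cL\sim p\theta hM$. Given the other two conditions, $\rho\to0$ is equivalent to $M=o(N^{p-1}\log N)$. There is no upper bound on $N$.

Constants $C$ may depend on $p$, $\theta$ and the two laws. "W.h.p." means with probability tending to one.

Let $Y_k$ consist of all coefficients $F$, the sampled plets inside $[k]$, and their values. The full data are $Y=Y_N$. We write $\imath(U|V)=-\log\mathbb P(U|V)$, evaluated at the realized values, so that $H(U|V)=\mathbb E\,\imath(U|V)$. Its properties (F1)–(F3) are listed in Appendix A.

### 2.2 Results

**Theorem 1.** Under (3),
$$
\frac{H(X|Y)}{hNM}\longrightarrow(1-\theta)_+ .
$$

**Corollary 2.** Suppose instead that all plets are observed, with $N,M\to\infty$. Then $H(X|Y)/(hNM)$ tends to $0$ if $M\ll N^{p-1}\log N$, and to $1$ if $M\gg N^{p-1}\log N$.

The recovery statements use the slightly stronger condition
$$
\rho L^{3p}\to0. \tag{4}
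$$
Given (3), it holds whenever $M=o(N^{p-1}/(\log N)^{3p-1})$, and in particular in the dense limit of [1].

**Theorem 3.** Assume (3).

(i) Let $\theta<1$ and $\eta>0$. For any given plet $e$, a list of at most $M^{1/2-\eta}$ integers computed from $Y$ contains $y_e$ with probability $o(1)$.

(ii) If $\theta>1$ and (4) holds, there is an estimator that w.h.p. gives $y_e$ exactly for a fraction $1-o(1)$ of all plets.

For $F\equiv1$ the data are invariant under permutations of the columns $\mathbf x^\mu$ of $X$, and for even $p$ under their reflections. For $\pm1$ matrices we therefore use the order parameters
$$
m(X,\hat X)=\max_{\sigma\in S_M}\frac1{NM}\sum_\mu|\mathbf x^\mu\cdot\hat{\mathbf x}^{\sigma(\mu)}|,
\qquad
\mathrm{MMSE}=\frac1M\,\mathbb E\big(y_e-\mathbb E[y_e|Y]\big)^2 .
$$

**Theorem 4.** Let $P$ be uniform on $\{\pm1\}$, let $F\equiv1$, and assume (3) and (4).

(i) If $\theta<1$, then $\mathrm{MMSE}\to1$, and $\mathbb E\,m(X,\hat X)\to0$ for every $\pm1$-valued estimator.

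(ii) If $\theta>1$, then $\mathrm{MMSE}\to0$, and a posterior sample $X'$ has $\mathbb E\,m(X,X')\to1$.

### 2.3 Related work

**Matrix and tensor completion.** For generic real factors, a dimension count shows that order $NM$ entries are needed. Uniqueness of the decomposition ends at the generic rank, which is of order $N^{p-1}$ [2]. Hamaguchi and Tanigawa [3] determined the sample complexity for generic tensors of fixed rank. Kueng and Tropp [4] and Luh [5] identify sign factors efficiently from a fully observed matrix of rank $O(\sqrt N)$. For efficient tensor completion, which uses many more entries than (2), see [6]. We know of no earlier sharp sampling threshold for integer factors of diverging rank.

**Coin weighing.** The linear case $p=1$ is classical. Erdős and Rényi [7] proved the lower bound $2M/\log M$ for $M$ coins, and Lindström [8] and Cantor and Mills [9] attained it. Random designs and larger alphabets are treated in [10,11]. Lemma 6 below is this first moment argument for a design with dependent rows. All-or-nothing transitions in other models appear in [12,13].

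**Methods.** Adding one row at a time follows Aizenman, Sims and Starr [14]. Revealing a few variables to decorrelate the rest is the pinning method of [15,16]. Lemma 7 is used as in the leftover hash lemma [17]. The Fourier approach to anti-concentration goes back to Halász [18]. Appendix B extends to polynomial phases the coordinate-by-coordinate estimate that Rao and Yehudayoff [19] used for linear phases.

## 3 Anti-concentration

This section replaces the Gaussian approximation by estimates on the scale of single integers. We state the basic inequality and then derive its two uses.

### 3.1 Many polynomial equations

**Proposition 5.** Let $\mathcal F$ be a family of $B$ distinct $d$-sets of rows, with $M/L^5\le B\le M$. Suppose each row lies in at most $BM^{-1/(2d)}$ of them. Let $a_{f\mu}$ be fixed integers. Suppose that for at least $B\sqrt L$ indices $\mu$, all the $a_{f\mu}$, $f\in\mathcal F$, are nonzero. Then, uniformly in these data,
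$$
\mathbb P\Big(\sum_\mu a_{f\mu}x_{f\mu}=0\ \text{ for all }f\in\mathcal F\Big)\le2^{-(1-o(1))BL}.
$$

*Proof.* For $\vartheta\in(\mathbb R/\mathbb Z)^{\mathcal F}$, put $\varphi(\vartheta)=\mathbb E\exp(2\pi i\sum_f\vartheta_fx_{f1})$. The columns are independent, so Fourier inversion bounds the probability by $\int\prod_\mu|\varphi((a_{f\mu}\vartheta_f)_f)|\,d\vartheta$.

Keep only the $s\ge B\sqrt L$ columns whose coefficients are all nonzero. Multiplying coordinates by nonzero integers preserves Haar measure. Hölder's inequality therefore gives the bound
$$
\int|\varphi|^s\le\tau^s+\mathrm{Vol}\{|\varphi|\ge\tau\},\qquad \tau=2^{-\sqrt L}.
$$
The first term is at most $2^{-BL}$. Appendix B shows that the second is at most $2^{-(1-o(1))BL}$. ∎

### 3.2 Decoding one row from known rows

Fix $k<N$ and write $\mathbf u=\mathbf x_{k+1}$. For a $d$-set $f\subset[k]$ define
$$
z_f(\mathbf u')=\sum_\mu F_{f\cup\{k+1\},\mu}\,x_{f\mu}u'_\mu,\qquad z_f=z_f(\mathbf u)=y_{f\cup\{k+1\}} .
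$$
For a family $\mathcal F'$ of such sets, let
$$
Z(\mathcal F')=P^{\otimes M}\{\mathbf u':z_f(\mathbf u')=z_f\text{ for all }f\in\mathcal F'\}.
$$

**Lemma 6.** W.h.p., every subfamily $\mathcal F'$ of $\mathcal F^*=\{f\subset[k]:f\cup\{k+1\}\in E\}$ satisfies
$$
-\log Z(\mathcal F')\ge\min(|\mathcal F'|L,\,hM)-o(M).
$$

*Proof.* W.h.p. $|\mathcal F^*|\le2c$. The degree of a row in $\mathcal F^*$ is binomial with mean at most $\bar\Delta=dc/(N-1)$. Since $c\le N^d$, we have $\bar\Delta\le CM^{1-1/d}$. Put $\Delta=\lceil M^{1-2/(3d)}\rceil$. The expected number of rows of degree at least $\Delta$ is at most
$$
N(e\bar\Delta/\Delta)^\Delta\le CM(e\bar\Delta/\Delta)^{\Delta-1}\to0 .
$$
Fix an $\mathcal F^*$ with at most $2c$ members and all degrees below $\Delta$. The claim is trivial when $|\mathcal F'|<M/L^5$. All larger subfamilies satisfy the size and degree conditions of Proposition 5.

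The vectors $\mathbf u'$ that differ from $\mathbf u$ in fewer than $M/L^{1/4}$ places have total prior mass at most $2^{o(M)}P^{\otimes M}(\mathbf u)$. W.h.p. this is $2^{-hM+o(M)}$.

Every other $\mathbf u'$ differs from $\mathbf u$ in at least $2c\sqrt L$ places. Condition on $\mathbf u$ and $F$, and apply Proposition 5 with $a_{f\mu}=F_{f\cup\{k+1\},\mu}(u'_\mu-u_\mu)$. These vectors contribute at most $2^{-|\mathcal F'|L+o(M)}$ to the expectation of $Z(\mathcal F')$. Now apply Markov's inequality with the factor $2^{3c}=2^{o(M)}$, and take a union bound over the at most $2^{2c}$ subfamilies. ∎

### 3.3 A new row separates the candidates for an old row

Let $J_1,\dots,J_{d-1}$ be disjoint sets of $b=M^{1/d+o(1)}$ rows each. Let $\mathcal G$ be the family of the $g=b^{d-1}$ sets that take one row from each of them. For $d=1$, $\mathcal G=\{\emptyset\}$.

Fix nonzero integers $a_{f\mu}$, and let $\mathbf u$ be an independent row. For $\delta\in(\mathcal A-\mathcal A)^M$ define
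$$
\Pi(\delta)=\mathbb P_{\mathbf u}\Big(\sum_\mu a_{f\mu}x_{f\mu}\delta_\mu u_\mu=0\ \text{ for all }f\in\mathcal G\Big).
$$
This is a function of the rows in $J_1\cup\dots\cup J_{d-1}$.

**Lemma 7.** W.h.p., $\Pi(\delta)\le2^{-(1-o(1))gL}$ for all $\delta$ with at least $M/L^4$ nonzero coordinates. The error terms are uniform in $a$.

*Proof.* Let $\delta$ have $s\ge M/L^4$ nonzero coordinates, and put $r=\lfloor s/(g\sqrt L)\rfloor=M^{1/d+o(1)}$. Then $\mathbb E\,\Pi(\delta)^r$ is the probability that $r$ independent copies of $\mathbf u$ all satisfy the equations.

Regard these copies as additional rows. The equations are indexed by $B=rg$ distinct $d$-sets, with $s/(2\sqrt L)\le B\le s/\sqrt L$. Each row lies in at most $B/\min(r,b)$ of them. Proposition 5 gives $\mathbb E\,\Pi(\delta)^r\le2^{-(1-o(1))BL}$. For fixed $\eta>0$ and large $M$, Markov's inequality yields
$$
\mathbb P\big(\Pi(\delta)>2^{-(1-\eta)gL}\big)\le2^{-\eta s\sqrt L/4}.
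$$
There are at most $(eL^4|\mathcal A|^2)^s$ vectors $\delta$ with support of size $s$. Sum over $\delta$ and $s$, and then let $\eta\to0$ slowly. ∎

## 4 Cavity Analysis

Let $S_k$ be the entropy of the values measured inside $[k]$, given the graph and $F$. The values are functions of $X$, so
$$
H(X|Y)=hNM-S_N .
$$
In Sections 4.1–4.3 we bound $S_{k+1}-S_k$ from below, along any sequence $k<N$ with $k/N\to\kappa\in(0,1]$. Section 4.4 controls the loss term in that bound. Sections 4.5 and 4.6 prove Theorems 1 and 3.

### 4.1 Free and frozen rows

Set
$$
\epsilon=\max(L^{-2},\rho^{1/(3p)}),\qquad b=\lceil(c/\epsilon)^{1/d}\rceil .
$$
Then $\epsilon\to0$ and $b=M^{1/d+o(1)}$. Since $c\le\epsilon^{3p}N^d$, we have $db\le\epsilon^3N$ for large $M$.

The function $a(l)=H(\mathbf x_k|Y_k,X_{[l]})$ is nonincreasing and lies in $[0,hM]$. The interval $[0,\epsilon N]$ contains at least $\lfloor\epsilon^{-2}\rfloor$ consecutive intervals of length $db$. We can therefore fix $k_0\le\epsilon N-db$ with
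$$
a(k_0)-a(k_0+db)\le C\epsilon^2M. \tag{5}
$$
We call the first $k_0$ rows *pinned*, and put $W=(Y_k,X_{[k_0]})$ and $V=\{k_0+1,\dots,k\}$.

A row $j\in V$ is *free* if $\imath(\mathbf x_j|W)>2\epsilon M$, and *frozen* otherwise. Let $\chi_j$ be the indicator that $j$ is free. It is a function of $(W,\mathbf x_j)$. For a $d$-set $f\subset V$, put $\chi_f=\max_{j\in f}\chi_j$. Let $tN$ be the number of frozen rows.

The *frozen description* consists of the values of the pinned rows, the set of frozen rows, and their values. By (F2), given $Y_k$ it lies in a list of size at most
$$
|\mathcal A|^{k_0M}\,2^N\,2^{2\epsilon NM}\le2^{C\epsilon NM}. \tag{6}
$$

We keep the notation $\mathbf u,z_f$ of Section 3.2. Let $\mathcal F$ be the family of $d$-sets $f\subset V$ with $f\cup\{k+1\}\in E$. It is independent of $(X,Y_k)$. Split it into $\mathcal F_0$ and $\mathcal F_1$ according to the value of $\chi_f$.

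### 4.2 An entry with a free row has full entropy

Put $U=(\chi_f,z_f)_{f\in\mathcal F}$ and $\mathcal C=(W,\mathbf u,\mathcal F,U)$.

**Lemma 8.** For every $d$-set $f\subset V$,
$$
H(\chi_fz_f\mid\mathcal C,\chi_f)\ge L\,\mathbb E\chi_f-o(L).
$$

*Proof.* Let $\Lambda_f=\imath(z_f|\mathcal C)$. The model is invariant under permutations of $V$. Hence $\mathbb E\chi_j$ and $\mathbb E[\chi_j\Lambda_f]$ do not depend on the choice of $j\in f\subset V$. We compare them by estimating in two ways the entropy of a box that is much larger than $\mathcal F$.

Take disjoint sets $J_1,\dots,J_d\subset V$ of size $b$, and define $\mathcal G$ and $g$ as in Section 3.3. For $j\in J_d$, let $\mathbf z_j=(z_{f'\cup\{j\}})_{f'\in\mathcal G}$. Let $\tilde{\mathbf z}_j$ equal $\mathbf z_j$ if $j$ is free, and a vector of erasure symbols otherwise. Write $\tilde{\mathbf z}=(\tilde{\mathbf z}_j)_{j\in J_d}$.

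*Upper bound.* Apply (F1) to each of the $b^d$ coordinates of $\tilde{\mathbf z}$. Use the kernel that gives mass $\frac12$ to the erasure symbol and mass $\frac12\mathbb P(z_f=z|\mathcal C)$ to the integer $z$. Also, (F3) gives $H(U|\mathcal F)\le c(L+C)$. Since $\mathcal F$ is independent of $(\tilde{\mathbf z},W,\mathbf u)$,
$$
H(\tilde{\mathbf z}|W,\mathbf u)\le H(U|\mathcal F)+H(\tilde{\mathbf z}|\mathcal C)\le c(L+C)+b^d\big(1+\mathbb E[\chi_j\Lambda_f]\big). \tag{7}
$$

*Lower bound.* For $j\in J_d$, let $W_j$ consist of $W$, the rows in $J_1\cup\dots\cup J_{d-1}$, and the rows of $J_d$ that precede $j$. The earlier $\tilde{\mathbf z}_{j'}$ are functions of $(W_j,\mathbf u)$. The chain rule gives
$$
H(\tilde{\mathbf z}|W,\mathbf u)\ge\sum_{j\in J_d}H(\tilde{\mathbf z}_j|W_j,\mathbf u)\ge\sum_{j\in J_d}\mathbb E\big[\chi_j\,\imath(\mathbf z_j|W_j,\mathbf u)\big]. \tag{8}
$$

Let $\nu$ be the law of $\mathbf x_j$ given $W_j$. The row $\mathbf u$ is independent of $(W_j,\mathbf x_j)$. Hence $\mathbb P(\mathbf z_j|W_j,\mathbf u)$ is the $\nu$-mass of those $\mathbf x'$ which, in place of $\mathbf x_j$, produce the same $\mathbf z_j$. We split them according to whether they lie in the Hamming ball $\mathcal B(\mathbf x_j)$ of radius $M/L^4$. The following estimates are uniform in $j$.

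The event of Lemma 7 is determined by $W_j$. On that event, the contribution from outside the ball has expectation over $\mathbf u$ at most $2^{-(1-o(1))gL}$. By Markov's inequality with the factor $2^{\sqrt L}$, a bound of the same form holds w.h.p.

For the ball itself,
$$
\mathbb E\,\frac{\nu(\mathcal B(\mathbf x_j))}{\nu(\mathbf x_j)}\le\mathbb E\sum_{\mathbf x}\nu(\mathcal B(\mathbf x))=|\mathcal B|=2^{o(\epsilon M)}.
$$
So w.h.p. $\nu(\mathcal B(\mathbf x_j))\le2^{\epsilon M/2}\nu(\mathbf x_j)$. By symmetry and (5), the difference $\imath(\mathbf x_j|W)-\imath(\mathbf x_j|W_j)$ has mean at most $C\epsilon^2M$. Its negative part has mean at most $2$, by (F1). It is therefore at most $\epsilon M$ w.h.p. Outside an event of probability $o(1)$, a free row thus satisfies
$$
\nu(\mathcal B(\mathbf x_j))\le2^{-\epsilon M/2}\le2^{-gL},
$$
where we used $gL=M^{1-1/d+o(1)}$.

Each term on the right of (8) is consequently at least $gL(\mathbb E\chi_j-o(1))$. Compare with (7), using $gb=b^d\ge c/\epsilon$. We obtain $\mathbb E[\chi_j(L-\Lambda_f)]\le o(L)$.

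By (F3), it follows that $\mathbb E[\chi_j(L-\Lambda_f)_+]=o(L)$. Summing over $j\in f$ gives $\mathbb E[\chi_f\Lambda_f]\ge L\,\mathbb E\chi_f-o(L)$. Finally, $\imath(z_f|\mathcal C,\chi_f)\ge\Lambda_f-\imath(\chi_f|\mathcal C)$, so
$$
H(\chi_fz_f|\mathcal C,\chi_f)=\mathbb E[\chi_f\,\imath(z_f|\mathcal C,\chi_f)]\ge\mathbb E[\chi_f\Lambda_f]-1 .\qquad∎
$$

### 4.3 Entropy gained by adding a row

**Lemma 9.**
$$
\frac{S_{k+1}-S_k}{hM}\ge p\theta\kappa^d-\mathbb E\,(p\theta t^d-1)_+-o(1). \tag{9}
$$

*Proof.* Dropping measurements and conditioning on more information can only decrease entropy. Hence
$$
S_{k+1}-S_k\ge H(z_{\mathcal F_0}|W,\mathcal F_0,\mathcal F_1)+H(z_{\mathcal F_1}|W,\mathcal F_0,\mathcal F_1,z_{\mathcal F_0}).
$$
In the first term, condition also on $X_{[k]}$. It becomes $-\mathbb E\log Z(\mathcal F_0)$. By Lemma 6 this is at least $\mathbb E\min(|\mathcal F_0|L,hM)-o(M)$.

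For the second term, define for a fixed family $\mathcal F'$
$$
\Phi(f,\mathcal F')=H\big(\chi_fz_f\mid W,\mathbf u,\chi_f,(\chi_{f'},z_{f'})_{f'\in\mathcal F'}\big).
$$
This is nonincreasing in $\mathcal F'$. It is unchanged if we also condition on $(1-\chi_f)z_f$. By the chain rule and independent sampling, the second term is at least
$$
\mathbb E\sum_{f\in\mathcal F}\Phi(f,\mathcal F\setminus\{f\})
=\rho\sum_{f\subset V}\mathbb E\,\Phi(f,\mathcal F\setminus\{f\})
\ge\rho\sum_{f\subset V}H(\chi_fz_f|\mathcal C,\chi_f).
$$
By Lemma 8 this is at least $L\,\mathbb E|\mathcal F_1|-o(M)$. Adding the two terms gives
$$
S_{k+1}-S_k\ge L\,\mathbb E|\mathcal F|-\mathbb E(|\mathcal F_0|L-hM)_+-o(M).
$$
Here $\mathbb E|\mathcal F|=\kappa^dc+o(c)$. Given $(X,Y_k)$, the variable $|\mathcal F_0|$ is binomial with mean $t^dc+o(c)$ and variance at most $c$. Since $cL\sim p\theta hM$, we obtain (9). ∎

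### 4.4 Freezing would spread to almost all rows

**Lemma 10.** If $\kappa<1$ and $\theta\kappa^d<1$, then $\mathbb P(p\theta t^d\ge1)\to0$.

*Proof.* Suppose that the probability is at least $\eta>0$ along a subsequence. Put $\ell=\lceil\sqrt\epsilon N\rceil$, $k'=k+\ell$ and $T=\{k+1,\dots,k'\}$. Note that $\ell\to\infty$, and that $k'\le N$ for large $M$.

*The new rows have a short description.* On the event $p\theta t^d\ge1$ we have, up to probability $o(1)$, $|\mathcal F_0|L\ge hM-o(M)$. Lemma 6 then gives $P^{\otimes M}(\mathbf u)/Z(\mathcal F_0)\ge2^{-o(M)}$. Only $2^{o(M)}$ solutions of the equations in $\mathcal F_0$ can have this much relative mass. These equations are determined by $Y_{k'}$ and the frozen description.

The same argument applies to each row of $T$. By Markov's inequality, w.h.p. it fails for only $o(\ell)$ of them, and we can specify those in full. By (6), the frozen description costs $C\epsilon NM=o(\ell M)$ bits. Hence $Y_{k'}$ determines a list of size $2^{o(\ell M)}$ that contains $X_T$ with probability at least $\eta/2$.

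*So do almost all rows.* The rows of $[k']$ are exchangeable, so every $\ell$-set $T'\subset[k']$ has such a list. Call $T'$ *cheap* if its list contains $X_{T'}$. With probability at least $\eta/4$, at least a fraction $\eta/4$ of all $\ell$-sets are cheap.

On this event, fix $\eta'>0$ and cover $[k']$ greedily by cheap sets. Suppose more than $\eta'k'$ rows are still uncovered. By Chebyshev's inequality, all but a fraction $o(1)$ of the $\ell$-sets contain at least $\eta'\ell/2$ uncovered rows, so some cheap set does. Thus at most $2k'/(\eta'\ell)$ cheap sets cover all but $\eta'k'$ rows.

Specifying one cheap set and its values costs $N+o(\ell M)=o(\ell M)$ bits. Specify the uncovered rows in full. We have shown that, with probability at least $\eta/4$, $X_{[k']}$ lies in a list determined by $Y_{k'}$ of size $2^{(\eta'\log|\mathcal A|+o(1))NM}$.

*Counting.* By the chain rule and (F3), the measured values in $Y_{k'}$ have self-information at most $(\theta\kappa^p+o(1))hNM$ w.h.p., given the graph and $F$. By the law of large numbers, $X_{[k']}$ has self-information $(\kappa+o(1))hNM$ w.h.p. Subtracting,
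$$
\imath(X_{[k']}|Y_{k'})\ge\big(\kappa(1-\theta\kappa^d)-o(1)\big)hNM\quad\text{w.h.p.}
$$
For small $\eta'$ this contradicts (F2). ∎

### 4.5 Total entropy

*Proof of Theorem 1.* By (F3), $S_N\le n(L+C)$. Also $S_N\le hNM$.

Let $\theta\le1$. For every $\kappa\in(0,1)$, Lemmas 9 and 10 with $k=\lfloor\kappa N\rfloor$ give
$$
\liminf\frac{S_{k+1}-S_k}{hM}\ge p\theta\kappa^{p-1}.
$$
The increments are nonnegative, so Fatou's lemma gives
$$
\liminf\frac{S_N}{hNM}\ge\int_0^1p\theta\kappa^{p-1}\,d\kappa=\theta .
$$
For $\theta>1$, discard measurements at random to reduce to $\theta=1$. ∎

*Proof of Corollary 2.* If $M\ll N^{p-1}\log N$, a random subsample with $\theta=1$ satisfies (3), and Theorem 1 applies to it. If $M\gg N^{p-1}\log N$, then $S_N\le\binom Np(L+C)=o(NM)$. ∎

### 4.6 Completion

*Proof of Theorem 3(i).* Add an independent sample with $n_2\sim(1-\theta)n_*$ expected measurements. By Theorem 1, this raises $S_N$ by $(1-o(1))n_2L$. By subadditivity and symmetry, it raises $S_N$ by at most $n_2H(y_e|Y)$.

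Hence $H(y_e|Y)\ge(1-o(1))L$. Together with (F3), this gives $\imath(y_e|Y)/L\to1$ in probability. The claim follows from (F2). ∎

*Proof of Theorem 3(ii).* Using auxiliary randomness, write $E$ as the union of two independent samples $E_1$ and $E_2$. Choose them so that $E_1$ has parameter $\theta_1\in(1,\theta)$ and $E_2$ has $n_2\asymp n$ expected measurements.

First use only $E_1$. For fixed $\kappa<1$ with $\theta_1\kappa^d\ge1$, Theorem 1 applied to the first $\lfloor\kappa N\rfloor$ rows gives $S_{\lfloor\kappa N\rfloor}=(\kappa-o(1))hNM$. Since $S_N\le hNM$, some $k$ with $\lfloor\kappa N\rfloor\le k<N$ satisfies $S_{k+1}-S_k\le(1+o(1))hM$. Letting $\kappa\to1$ slowly, we find such a sequence with $k/N\to1$.

For this sequence, (9) gives
$$
\mathbb E(p\theta_1t^d-1)_+\ge p\theta_1-1-o(1).
$$
Since $t\le1$, it follows that $t\to1$ in probability.

Complete each frozen description in the list (6) to a matrix, in any fixed way. Condition (4) gives $\epsilon L\to0$, so there are $2^{o(n)}$ candidates. W.h.p. one of them agrees with $X$ on $N-o(N)$ rows, and hence on a fraction $1-o(1)$ of all entries.

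Now use $E_2$. Given $X$, $F$ and $E_1$, the number of measurements in $E_2$ that a candidate violates is binomial. It deviates from its mean by more than $\eta n_2$ with probability at most $2e^{-\eta^2n_2/3}$, for any fixed $\eta\in(0,1)$. Take a union bound over the candidates. W.h.p., the candidate with the fewest violations is exact on a fraction $1-o(1)$ of all entries. ∎

## 5 Analysis of the Ising Model

We now prove Theorem 4. Its assumptions imply $M=o(N^{p-1})$. For $\mathbf s,\mathbf s'\in\{\pm1\}^N$ define
$$
R(\mathbf s,\mathbf s')=\frac{\mathbf s\cdot\mathbf s'}N,\qquad
K(\mathbf s,\mathbf s')=\binom Np^{-1}\sum_e\prod_{i\in e}s_is'_i,\qquad
\mathcal T_X(\mathbf s)=\sum_\mu K(\mathbf x^\mu,\mathbf s),
$$
where the sum runs over all plets. We have $K=R^p+O(1/N)$. By Hoeffding's inequality, w.h.p. all pairs of distinct columns of $X$ have $|R|=o(1)$.

Let $X'$ be a posterior sample, with entries $y'_e$, and put
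$$
Q=\frac1M\binom Np^{-1}\sum_ey_ey'_e=\frac1M\sum_\mu\mathcal T_X(\mathbf x'^\mu).
$$
The Nishimori identity gives $\mathrm{MMSE}=1-\mathbb EQ$ and $\mathbb EQ\ge0$. Since $\mathbb Ey_e^4\le3M^2$, the variable $Q$ is bounded in $L^2$.

### 5.1 From entries to columns

**Lemma 11.** Write $R_\mu=R(\mathbf x^\mu,\mathbf s)$. For every $\eta>0$ there is $\eta'>0$ such that w.h.p., for all $\mathbf s\in\{\pm1\}^N$,
$$
\mathcal T_X(\mathbf s)\le1+o(1)-\eta'\,\mathbf 1\{\max_\mu|R_\mu|\le1-\eta\}.
$$
If $p\ge3$, then moreover $\mathcal T_X(\mathbf s)\le\max_\mu|R_\mu|+o(1)$.

*Proof for $p\ge3$.* Fix $\mathbf s$. The variables $K_\mu=K(\mathbf x^\mu,\mathbf s)$ are i.i.d. centered polynomials of degree $p$, with variance $\binom Np^{-1}$. Hypercontractivity [20, Ch. 9] gives $\mathbb E\exp(c_0N|K_\mu|^{2/p})\le2$ for some $c_0=c_0(p)>0$.

Given $A>0$, choose $\tau>0$ with $A\tau^{1-2/p}\le c_0/2$, and let $\xi_\mu=K_\mu\mathbf 1\{|K_\mu|\le\tau\}$. Then $|\mathbb E\xi_\mu|$ is exponentially small in $N$, and $\mathbb E\,\xi_\mu^2e^{AN|\xi_\mu|}\le CN^{-p}$. Therefore
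$$
\mathbb E\exp\Big(AN\sum_\mu\xi_\mu\Big)\le\exp\big(CA^2MN^{2-p}+o(1)\big)=e^{o(N)}.
$$
A union bound shows that w.h.p. $\sum_\mu\xi_\mu\le2/A$ for all $\mathbf s$.

The remaining columns have $|R_\mu|\ge\tau^{1/p}/2$. By near-orthogonality, any bounded number of columns satisfies $\sum R_\mu^2\le1+o(1)$. So there are boundedly many remaining columns, and they contribute at most $\max|R_\mu|+o(1)$. Let $A\to\infty$ slowly.

*Proof for $p=2$.* Here $K\le R^2$, so $\mathcal T_X(\mathbf s)\le\|R\|^2:=\sum_\mu R_\mu^2$. We may assume $\|R\|>0$. Put $\mathbf w=(R_\mu)_\mu/\|R\|$ and $\zeta=\sum_\mu w_\mu\sigma_\mu$, with independent uniform signs $\sigma_\mu$. Then
$$
\|R\|=\frac1N\sum_is_i\,\mathbf x_i\cdot\mathbf w\le\frac1N\sum_i|\mathbf x_i\cdot\mathbf w|\le\mathbb E_\sigma|\zeta|+o(1)\le1+o(1).
$$
The second inequality holds w.h.p. for all unit vectors $\mathbf w$. Indeed, symmetrization and contraction [21, Ch. 4 and 6] bound the expected maximal deviation by $4\sqrt{M/N}$.

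We have $\mathbb E_\sigma(|\zeta|-1)^2=2(1-\mathbb E_\sigma|\zeta|)$. The Cauchy–Schwarz inequality and the bounded moments of $\zeta$ then give
$$
2\Big(1-\sum_\mu w_\mu^4\Big)=\mathbb E_\sigma(\zeta^2-1)^2\le C\,(1-\mathbb E_\sigma|\zeta|)^{1/2}.
$$
If $\|R\|$ is close to $1$, this forces $\max|w_\mu|$, and hence $\max|R_\mu|$, to be close to $1$. ∎

### 5.2 Above the threshold

The pairs $(X,Y)$ and $(X',Y)$ have the same law. The estimator of Theorem 3(ii) therefore agrees with both $y$ and $y'$ on almost all plets, and $\mathbb P(y_e\ne y'_e)\to0$. The fourth moment bound gives $\mathbb E(y_e-y'_e)^2=o(M)$. Thus $\mathbb EQ\to1$ and $\mathrm{MMSE}\to0$.

By Lemma 11, for each $\eta>0$, w.h.p. all but $o(M)$ columns of $X'$ have $|R|>1-\eta$ with some column of $X$. The columns of $X'$ are nearly orthogonal, so for small $\eta$ these partners are distinct. Hence $\mathbb E\,m(X,X')\to1$. This proves Theorem 4(ii).

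### 5.3 Below the threshold

Fix $\eta>0$ with $\theta<1-\eta$, and reveal $\lfloor\eta M\rfloor$ columns. What remains is the same model with parameter $\theta/(1-\eta)<1$. By Theorem 1, the measured values have entropy $nL-o(NM)$ both before and after this revelation.

The revealed columns therefore share $o(NM)$ bits with $Y$. They are independent and exchangeable, so
$$
I(\mathbf x^1;Y)=o(N). \tag{10}
$$

Let $\hat X$ be a $\pm1$-valued estimator, and consider the event $\max_\mu|R(\mathbf x^1,\hat{\mathbf x}^\mu)|>\tau$. If $\hat X$ were independent of $\mathbf x^1$, its probability would be at most $q=2Me^{-\tau^2N/2}$. By data processing and (10), its true probability is at most $(o(N)+1)/\log(1/q)\to0$. Thus $\mathbb E\,m(X,\hat X)\to0$.

For $p\ge3$, apply this to $\hat X=X'$ and use the second part of Lemma 11, with the roles of $X$ and $X'$ exchanged. We get $Q\le o(1)$ w.h.p.

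For $p=2$, the event $\mathcal E=\{\|X'\|_{\rm op}^2\le2N\}$ holds w.h.p., since $M=o(N)$. On $\mathcal E$, Gaussian linearization gives $\mathbb E_{\mathbf s}\exp(\|X'^\top\mathbf s\|^2/8N)\le2^{M/2}$ for independent uniform $\mathbf s$. The entropy inequality and (10) then yield
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_\mu R(\mathbf x^1,\mathbf x'^\mu)^2\Big]\le\frac{8\,(I(\mathbf x^1;Y)+M)}N\to0 .
$$
Since $K\le R^2$, again $Q\le o(1)$ w.h.p.

In both cases $\mathbb EQ\to0$, so $\mathrm{MMSE}\to1$. This proves Theorem 4(i). ∎

## 6 Conclusions

For factors in a finite set of integers and a vanishing sampled fraction, noiseless measurements carry asymptotically the largest possible information until the entropy of the factors is exhausted. The value $\alpha_s=0$ of [1] is thus the limit of a sharp transition at $\alpha=2ph/\log_2M$. Its location is the same for unit coefficients and for random signs.

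Three questions are not settled here. The first is the constant in Corollary 2, since Lemma 8 needs most entries to be unobserved. The second is recovery with no errors at all. The third is how closely a polynomial-time algorithm can approach (2).

## A Some Useful Formulas

Let $U,V,V'$ be discrete random variables.

**(F1)** For any probability kernel $q$,
$$
H(U|V)\le-\mathbb E\log q(U|V),\qquad\mathbb E\big(\imath(U|V)+\log q(U|V)\big)_+\le2 .
$$
In particular, $\mathbb E(\imath(U|V,V')-\imath(U|V))_+\le2$.

Indeed, $\mathbb E[q(U|V)/\mathbb P(U|V)]\le1$. Jensen's inequality gives the first bound. Markov's inequality gives the tail bound $2^{-s}$, and hence the second.

**(F2)** Given $V$, at most $2^s$ values of $U$ satisfy $\imath(U|V)\le s$. Conversely, if $\mathcal L(V)$ is a list of size at most $2^s$, then
$$
\mathbb P\big(U\in\mathcal L(V),\ \imath(U|V)\ge s+s'\big)\le2^{-s'} .
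$$
Both statements follow by summing conditional probabilities.

**(F3)** For every plet $e$ and every $V$, $\mathbb E(\imath(y_e|V)-L)_+\le C$.

The integer $y_e$ is a sum of $M$ bounded i.i.d. terms, so $\mathbb E|y_e-\mathbb Ey_e|\le C\sqrt M$. Apply (F1) with $q(z)\propto2^{-|z-\mathbb Ey_e|/\sqrt M}$, whose normalizing constant is at most $C\sqrt M$.

## B Volume of the Set of Large Fourier Coefficients

We complete the proof of Proposition 5. Number the rows that occur in $\mathcal F$ as $1,\dots,v$, where $v\le dB$. Let $x_1,\dots,x_v$ be i.i.d. with law $P$, and put
$$
G=\exp\Big(2\pi i\sum_{f\in\mathcal F}\vartheta_f\prod_{j\in f}x_j\Big),\qquad\varphi(\vartheta)=\mathbb EG .
$$
Fix distinct $s,s'\in\mathcal A$, and let $p_0$ be the smallest atom of $P$. For a complex function $K$ of $x$ with $|K|\le1$, define
$$
K_j=\mathbb E[K|x_1,\dots,x_j],\qquad
D_jK=K_j|_{x_j=s}\;\overline{K_j|_{x_j=s'}},\qquad
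\Psi(K)=\mathbb E|K|-\operatorname{Re}\mathbb EK\ge0 .
$$
For $f=\{j_1>\dots>j_d\}$, write $D_f=D_{j_d}\cdots D_{j_1}$.

### B.1 A bound on the sum over all $d$-sets

For complex $A,A'$ of modulus at most one,
$$
|A|+|A'|-|A+A'|\ge\tfrac12\big(|AA'|-\operatorname{Re}A\overline{A'}\big).
$$
To see this, multiply the left side by $|A|+|A'|+|A+A'|\le4$.

In the average over $x_j$, separate mass $p_0$ at each of $s$ and $s'$, and use the triangle inequality on the rest. This gives
$$
\mathbb E|K_j|-\mathbb E|K_{j-1}|\ge\tfrac{p_0}2\,\Psi(D_jK).
$$
The left sides sum to $\mathbb E|K|-|\mathbb EK|\le\Psi(K)$. Iterating $d$ times, we find
$$
\sum_{f\in\mathcal F}\Psi(D_fG)\le2(2/p_0)^d. \tag{11}
$$

### B.2 Triangular structure

Write each $d$-set in decreasing order, and order the sets lexicographically. We claim that
$$
D_fG=e^{2\pi i(s-s')^d\vartheta_f}\,\Gamma_f, \tag{12}
$$
where $\Gamma_f$ depends on $x$ and only on those $\vartheta_{f'}$ with $f'$ later than $f$.

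Consider the first operator $D_{j_1}$. The terms of $G$ whose largest index is below $j_1$ come out of the conditional expectation and cancel. Those whose largest index is $j_1$ also come out, with $x_{j_1}$ replaced by $s-s'$. Those whose largest index exceeds $j_1$ are later than $f$, and we absorb them in $\Gamma_f$. Repeating this on the surviving terms with $j_2,\dots,j_d$ proves (12).

With the convention $\arg0=0$, define
$$
r_f=(s-s')^d\vartheta_f+\frac{\arg\mathbb E\Gamma_f}{2\pi}\pmod 1,\qquad r_f\in[-\tfrac12,\tfrac12).
$$
The map $\vartheta\mapsto r$ is triangular with nonzero integer diagonal, so it preserves Haar measure. Since $|\mathbb E\Gamma_f|\le\mathbb E|\Gamma_f|$,
$$
\Psi(D_fG)=\mathbb E|\Gamma_f|-|\mathbb E\Gamma_f|\cos2\pi r_f\ge\mathbb E|\Gamma_f|\sin^2\pi r_f\ge4r_f^2\,\mathbb E|D_fG|. \tag{13}
$$

### B.3 Most weights are not small

Let $\gamma>0$ and $J=\{j:\mathbb E|G_j-G_{j-1}|>\gamma\}$. Martingale differences are orthogonal, so $|J|\le\gamma^{-2}$. For $j\notin J$, fixing $x_j$ at $s$ or $s'$ in $G_j$ gives a function within $\gamma/p_0$ of $G_{j-1}$ in $L^1$.

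Let $f$ be disjoint from $J$. We show by induction on $l$ that $D_{j_l}\cdots D_{j_1}G$ is within $C\gamma$ in $L^1$ of a real function $\Theta_l$ satisfying
$$
|G_{j_l-1}|^{2^l}\le\Theta_l\le1 .
$$
For $l=1$, take $\Theta_1=|G_{j_1-1}|^2$.

For the inductive step, put $j=j_{l+1}$. The map $D_j$ is $(2/p_0)$-Lipschitz in $L^1$ on functions bounded by one. Jensen's inequality gives $(\Theta_l)_j\ge|G_j|^{2^l}$. Hence $D_j\Theta_l$ is real and is bounded below by a function within $C\gamma$ of $|G_{j-1}|^{2^{l+1}}$ in $L^1$. We may therefore take $\Theta_{l+1}=\max(D_j\Theta_l,|G_{j-1}|^{2^{l+1}})$.

At $l=d$, Jensen's inequality gives
$$
\mathbb E|D_fG|\ge|\varphi(\vartheta)|^{2^d}-C\gamma. \tag{14}
$$

### B.4 The volume

Let $|\varphi(\vartheta)|\ge\tau=2^{-\sqrt L}$, and choose $\gamma=\tau^{2^d}/(2C)$ with the constant of (14). Combining (11), (13) and (14),
$$
\sum_{f\in\mathcal F:\ f\cap J=\emptyset}r_f^2\le C\tau^{-2^d}=M^{o(1)}
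$$
for some set $J$ with $|J|\le\gamma^{-2}=M^{o(1)}$.

By the degree condition, this sum has $B'\ge B(1-|J|M^{-1/(2d)})=(1-o(1))B$ terms. For fixed $J$, the inequality confines $B'$ coordinates of $r$ to a Euclidean ball, whose volume is at most
$$
\big(M^{o(1)}/B'\big)^{B'/2}=2^{-(1-o(1))BL}.
$$
Here we used $B=M^{1-o(1)}$. There are at most $(dB+1)^{\gamma^{-2}}=2^{o(B)}$ choices of $J$. Since $\vartheta\mapsto r$ preserves measure, $\mathrm{Vol}\{|\varphi|\ge\tau\}\le2^{-(1-o(1))BL}$. ∎
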